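# The Cost of Different Discounting Factors for Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well dynamic programming can compute the least solution of a system of $m$ constraints $x_i\ge\lambda x_j+\beta$ on $n$ variables, where $0<\lambda<1$ may vary between the constraints. A dynamic program is modeled as a fixed sequence of maxima and nonnegative linear combinations, applied to the numbers $\beta$.

If the factors come from a fixed finite set of multiplicative rank $k$, then $O(mn^{k+1})$ operations give the exact solution, and some systems with $m<2n$ need $\Omega(n^k)$. For unrestricted factors we exhibit systems with $r$ constraints per variable, whose factors are reciprocals of small primes, on which little can be gained over the better of value iteration and exhaustive search. For an absolute constant $c$, obtaining $L\ge cn^2\log r$ bits of the solution takes at least $\min\{rL/(cn^3\log r),\ (r/(cn^4\log^2r))^n\}$ operations, while $O(\min\{rL/\log r,\ nr^n\})$ suffice.

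## 1 Introduction

Shortest paths can be computed by a recurrence. The Bellman–Ford algorithm performs the same additions and minimizations whatever the edge lengths are, and returns the exact answer after polynomially many of them. For discounted problems the standard recurrence is value iteration. In general it only converges to the answer, gaining a fixed number of bits per round.

Andersson and Vorobyov [1] studied the deterministic discounted problem as a linear program with *MD2-constraints* $x_i\ge\lambda x_j+\beta$. They gave two unrelated strongly polynomial algorithms: one for equal factors $\lambda$, and one, based on binary search, for different factors. They compared the first with Bellman–Ford and asked for natural lower bounds. The two cases were also treated separately in later work [11, 13, 15]. For equal factors, a polynomial recurrence goes back to Papadimitriou and Tsitsiklis [14].

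In this paper we ask whether the division is inherent. *What do different factors cost a recurrence, and which property of the factors determines the cost?* We fix the graph and the factors, and consider straight-line programs, called *schemes*, that apply maxima and nonnegative linear combinations to the inputs $\beta$. Their constants are arbitrary reals, and computing these is free.

First, in Section 3 we take the factors from a fixed finite set. The cost is then governed by the rank $k$ of the multiplicative group they generate. Exact schemes of size $O(mn^{k+1})$ always exist, and some sparse systems require size $\Omega(n^k)$, even when minima are allowed too. Thus the factors $\frac12,\frac14,\frac18,\frac1{16}$ obey the same upper bound as a single factor, while $\frac12,\frac13,\frac15,\frac17$ do not.

Second, in Section 4 we let the factors be arbitrary and study the price of accuracy. Schemes with error $2^{-L}$ on $[-1,1]^m$ always exist with size linear in $L$ and polynomial in $m$ and $\log\frac1{1-\lambda_{\max}}$. Our main result, Theorem 4.7, shows that the linear dependence on $L$ cannot be avoided. For an explicit system with $r$ constraints per variable and $O(\log r)$-bit factors, and for $L\ge cn^2\log r$, the least size $S$ of such a scheme satisfies

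$$\min\Big\{\frac{rL}{cn^3\log r},\ \Big(\frac{r}{cn^4\log^2 r}\Big)^{n}\Big\}\ \le\ S\ \le\ c\cdot\min\Big\{\frac{rL}{\log r},\ nr^n\Big\}.\tag{1}$$

The upper bounds are those of value iteration and exhaustive search. So value iteration is optimal among all schemes within a factor $O(n^3)$, independent of $r$ and $L$, until the second term on the left takes over. This lower bound is proved for schemes without minima.

**Relation to Known Lower Bounds.** Feinberg and Huang [3] showed that value iteration itself is not strongly polynomial. The lower bounds of [4, 12] cover methods that combine Bellman iterates linearly, and apply while the number of iterations is below the number of states. Our schemes need not use the Bellman operator, and $L$ may be exponentially large.

Tropical circuits are the usual model of pure dynamic programming [9, 10]. Our schemes are tropical circuits with scalar multiplication, studied by Hertrich and Stargalla [8], and are essentially monotone maxout networks. Superpolynomial lower bounds, including bounds for approximation, are known for 0/1 optimization problems, both for tropical circuits [10] and for monotone networks [6]. Those in [6] come from extension complexity, which cannot help here because our problem is a linear program with $m$ constraints. Our bounds come from the arithmetic of the factors. I know of no earlier bound of the form (1) for such circuits.

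## 2 Preliminaries

Logarithms are binary, $\|\cdot\|$ is the $\ell_1$-norm, and $u\in\mathbb R^n$ is the first unit vector.

An *MD2-system* is a directed graph on $\{1,\dots,n\}$ with edge set $E$, $|E|=m$, in which every vertex has an outgoing edge. Parallel edges are allowed. An edge $e=(i,j)$ has a factor $0<\lambda_e<1$ and stands for $x_i\ge\lambda_ex_j+\beta_e$. We write the system as $Ax\ge\beta$.

A *representative subsystem* takes one outgoing edge per vertex and turns these constraints into equalities. By [1, Proposition 2.3], $Ax\ge\beta$ has a least solution $x^*(\beta)$. It dominates the solutions of all representative subsystems and equals one of them, which we call *optimal*.

**Definition 2.1 (Schemes)** *A* scheme *for $A$ is a sequence of gates. A gate is an input $\beta_e$, a real constant, a* max gate *$\max(h,h')$, or a* sum gate *$\alpha h+\alpha'h'$, where $h,h'$ are earlier gates and $\alpha,\alpha'\ge0$. An* extended scheme *may also contain gates $\min(h,h')$. The* size *is the number of gates.*

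*Let $F$ be the last gate. The scheme is* exact *if $F(\beta)=x_1^*(\beta)$ for all $\beta\in\mathbb R^E$. It has* error $\varepsilon$ *if $|F(\beta)-x_1^*(\beta)|\le\varepsilon$ for all $\beta\in[-1,1]^E$.* □

Our upper bounds in Propositions 3.1 and 4.1 compute all coordinates of $x^*$.

A *selection* picks one argument of each max or min gate. It turns every gate $g$ into an affine function of $\beta$ with a gradient $y_g\ge0$. A selection is *valid* at $\beta$ if the picked arguments attain all the maxima and minima there.

### 2.1 Necklaces

A *necklace* has vertices $1,\dots,n$, taken modulo $n$, and for each $i$ a *group* of $r$ edges from $i$ to $i+1$ with distinct factors. We assume $n,r\ge2$. Its representative subsystems are its $N=r^n$ cycles.

Let $C$ be a cycle with factors $\lambda_1,\dots,\lambda_n$. For $d\in\mathbb R^n$ there is exactly one vector $y=Y_C(d)$ supported on $C$ with $A^Ty=d$. By its *entries* we mean the $n$ coordinates $y_1,\dots,y_n$ on $C$. They satisfy

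$$y_{i+1}=\lambda_iy_i+d_{i+1},\qquad y_i=\frac{d_i+\lambda_{i-1}d_{i-1}+\lambda_{i-1}\lambda_{i-2}d_{i-2}+\cdots}{1-\lambda_1\cdots\lambda_n},\tag{2}$$

with $n$ terms in the numerator. All entries of $Y_C(u)$ are positive, and

$$x_1^*(\beta)=\max_C\,Y_C(u)^T\beta,\qquad Y_C(u)^TAz=z_1\quad(z\in\mathbb R^n).\tag{3}$$

Let $\beta^C$ be $0$ on $C$ and $-1$ elsewhere. At any positive multiple of $\beta^C$, the maximum in (3) is $0$ and is attained only by $C$.

**Definition 2.2** *A pair $(d,d')$* closes *the cycle $C$ if each of $Y_C(d)$ and $Y_C(d')$ has a zero entry, but they have no common zero entry.* □

The next proof begins with a homogenization in the spirit of [9].

**Proposition 2.3** *If no pair closes more than $K$ cycles of a necklace, then every exact extended scheme for it has size at least $N/K$.*

**Proof.** Over all gates and selections there are finitely many vectors $A^Ty_g$. Choose $z$ whose scalar products with distinct such vectors are distinct. Define $d_g$ recursively:

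- for an input $\beta_e$, it is row $e$ of $A$, and for a constant it is $0$;
- for a sum gate, it is $\alpha d_h+\alpha'd_{h'}$;
- for a max (min) gate, it is the one of $d_h,d_{h'}$ having the larger (smaller) product with $z$.

For large $T$, every selection valid at a point of $TAz+[-2,2]^E$ has $A^Ty_g=d_g$ for all $g$. This follows by induction, since a gate with this property has value $Td_g^Tz+O(1)$ there.

Fix $C$. By (3), $F(\beta)=Y_C(u)^T\beta$ near $TAz+\beta^C$. There are finitely many selections, so one that is valid at a generic nearby point has $y_F=Y_C(u)$. Under this selection, let $g$ be the first gate whose gradient has support exactly $C$. It is not an input or a constant, and it does not copy or merely rescale an earlier gate. Hence it is a sum gate with $\alpha,\alpha'>0$. The supports of $y_h$ and $y_{h'}$ are then proper subsets of $C$ with union $C$. So $y_h=Y_C(d_h)$, $y_{h'}=Y_C(d_{h'})$, and $(d_h,d_{h'})$ closes $C$. Each gate serves in this way for at most $K$ cycles. □

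## 3 A Fixed Set of Discounting Factors

The *discount* of a walk is the product of its factors. The following recurrence is that of [14], with the length of a walk replaced by its discount. A *relaxation round* replaces every $x_i$ by the maximum of $x_i$ and all $\lambda_ex_j+\beta_e$ with $e=(i,j)$. It preserves $x\le x^*$.

**Proposition 3.1** *If the walks with at most $n$ edges have at most $M$ distinct discounts, then there is an exact scheme of size $O(mnM)$.*

**Proof.** For each vertex $v$ put $W_v(v,1)=0$. For the discounts $\pi<1$ of these walks, in decreasing order, put

$$W_v(i,\pi)=\max_{e=(i,j)}\big(\beta_e+\lambda_eW_v(j,\pi/\lambda_e)\big),\qquad\text{and finally}\qquad b_v=\max_{\pi<1}\frac{W_v(v,\pi)}{1-\pi}.$$

Undefined terms are omitted, and an empty maximum is undefined. Which terms are defined does not depend on $\beta$.

By induction, every feasible $x$ satisfies $x_i\ge\pi x_v+W_v(i,\pi)$, and hence $x_v\ge b_v$. Following a simple cycle through $v$ in the recurrence shows that $b_v$ is at least the value obtained for $x_v$ from the equalities along that cycle. Thus $b_v=x_v^*$ on the cycles of an optimal subsystem. Starting from $b$, another $n$ relaxation rounds give $x^*$. □

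For the lower bound we use the theorem of Evertse, Schlickewei and Schmidt [2, Theorem 1.1]. *Let $a_1,\dots,a_q$ be nonzero complex numbers and $\Gamma\le(\mathbb C^*)^q$ a subgroup of finite rank $\rho$. Then $a_1\xi_1+\dots+a_q\xi_q=1$ has at most $\exp((6q)^{3q}(\rho+1))$ solutions $\xi\in\Gamma$ in which no nonempty subsum of the left-hand side vanishes.*

**Proposition 3.2** *Let $\mu_1,\dots,\mu_k\in(0,1)$ be multiplicatively independent, $k\ge2$. In the necklace on $k$ vertices whose $i$-th group has factors $\mu_i,\mu_i^2,\dots,\mu_i^r$, every pair closes $O_k(1)$ cycles.*

**Proof.** A closed cycle is the union of two supports. So it suffices to show that, for fixed $d$, the vectors $y=Y_C(d)$ having a zero entry have $O_k(1)$ different supports, viewed as sets of edges.

Fix the positions of the zero entries. Consider a maximal run $y_a,\dots,y_{b-1}$ of nonzero entries, so $y_{a-1}=y_b=0$ and $b-a<k$. With $\gamma_j=\lambda_a\cdots\lambda_{j-1}$, equation (2) gives

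$$y_i/\gamma_i=\sum_{j=a}^{i}d_j/\gamma_j\qquad(a\le i\le b).$$

The whole sum vanishes, and no shorter initial sum does. Partition its nonzero terms into minimal vanishing subsums, called blocks. There are $O_k(1)$ possible partitions.

Take a block with first index $j_0$ and last index $j_1$, and divide it by the negative of its first term. This gives an equation as in [2], with unknowns $\gamma_{j_0}/\gamma_j$, with $q<k$ and $\rho\le k^2$, and with no vanishing subsum. So $\gamma_{j_1}/\gamma_{j_0}=\lambda_{j_0}\cdots\lambda_{j_1-1}$ has $O_k(1)$ possible values. By independence, its value determines the edges of $C$ in groups $j_0,\dots,j_1-1$.

Every $i$ with $a\le i<b$ satisfies $j_0\le i<j_1$ for some block, since otherwise the initial sum ending at $i$ would vanish. Hence there are $O_k(1)$ possibilities for the edges of each run. □

**Theorem 3.3** *Let $\Lambda\subset(0,1)$ be a fixed finite set generating a multiplicative group of rank $k\ge1$. The implied constants below depend only on $\Lambda$.*

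1. *Every MD2-system with factors in $\Lambda$ has an exact scheme of size $O(mn^{k+1})$.*
2. *For every multiple $n\ge2k$ of $k$, some such system with $m<2n$ requires exact extended schemes of size $\Omega(n^k)$.*

**Proof.** The group is isomorphic to $\mathbb Z^k$, and products of at most $n$ elements of $\Lambda$ have coordinates $O(n)$. So Proposition 3.1 applies with $M=O(n^k)$.

For the second claim with $k=1$, take a single cycle, all of whose $n$ inputs must be read. For $k\ge2$, choose independent $\mu_1,\dots,\mu_k\in\Lambda$ and let $r=n/k$. Use variables $x_i$ and $v_{i,1},\dots,v_{i,r-1}$ for $i$ modulo $k$, write $v_{i,0}=x_{i+1}$, and impose

$$v_{i,j}\ge\mu_iv_{i,j-1}+\beta'_{ij}\quad(1\le j<r),\qquad x_i\ge\mu_iv_{i,j-1}+\beta_{ij}\quad(1\le j\le r).$$

When $\beta'=0$, the least solution has $v_{i,j}=\mu_i^jx_{i+1}$. A scheme for this system therefore gives one for the necklace of Proposition 3.2. By Proposition 2.3, its size is $\Omega(r^k)$. □

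## 4 Arbitrary Discounting Factors

### 4.1 An Upper Bound

With arbitrary factors, $M$ may be exponential. Value iteration is also slow if some factor is close to $1$. Both difficulties can be avoided by combining rounding, as in [5], with a splitting of the constraints, as in [16, Section 6.3].

**Proposition 4.1** *For $0<\varepsilon\le1$, every MD2-system has a scheme with error $\varepsilon$ and size $O\big(m^2n^3\log\frac{2}{\varepsilon(1-\lambda_{\max})}\big)$.*

**Proof.** Start with all $x_i=-1/(1-\lambda_{\max})$. Then $x\le x^*$, and $\Delta=\max_i(x_i^*-x_i)\le2/(1-\lambda_{\max})$. We show how to halve $\Delta$ with $O(m^2n^3)$ gates while keeping $x\le x^*$.

Let $\tau_e=-\ln\lambda_e$. For each value $\tau\le1$ among the $\tau_e$, keep the edges with $\tau_e\le\tau$ and round their $\tau_e$ up to multiples of $\tau/(4n)$. The new factors satisfy $0\le\lambda_e-\lambda'_e\le\tau/(4n)$. Give $e=(i,j)$ the new input $\beta'_e=\beta_e+(\lambda_e-\lambda'_e)x_j$. Then $x^*$ satisfies the new constraints, and walks with at most $n$ edges have at most $4n^2+1$ new discounts. Compute the bounds $b_v\le x^*_v$ of Proposition 3.1 for these constraints. After doing this for all $\tau$, raise each $x_v$ to the largest bound found, if larger, and perform $2n$ relaxation rounds.

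Let $v$ lie on a cycle $C$ of an optimal subsystem, and let $\tau=\max_{e\in C}\tau_e$. If $\tau\le1$, the slack of $x^*$ in the new constraint for $e\in C$ is at most $(\lambda_e-\lambda'_e)\Delta$. Hence

$$x_v^*-b_v\le\frac{\Delta\tau/4}{1-\exp(-\tau)}\le\frac\Delta2.$$

If $\tau>1$, the discount of $C$ is below $1/2$, so the first $n$ rounds bring the error at $v$ to at most $\Delta/2$. The last $n$ rounds carry this bound to all vertices. □

### 4.2 The Prime Necklace

Let $P(n,r)$ be the necklace in which every group has the factors $1/p$, where $p$ runs over the $r$ smallest primes greater than $r$. The rest of Section 4 concerns this system. Its largest prime $Q$ satisfies $\log Q=O(\log r)$. Put

$$H=(nQ^n)^n,\qquad B=12H,\qquad\text{so that}\quad\log B=O(n^2\log r).$$

All factors are below $1/2$, so

$$\|Y_C(d)\|\le2\|d\|,\qquad\|A^Ty\|\le2\|y\|,\qquad\|Az\|_\infty\le2\|z\|_\infty .$$

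Let $p_1,\dots,p_n$ be the primes of $C$. By (2), the linear form $d\mapsto(p_1\cdots p_n-1)Y_C(d)_i$ has integer coefficients in $[1,Q^n]$. We call these $nN$ forms the *entry forms*.

**Proposition 4.2** *Every pair closes at most $K=n^2D^{2n}$ cycles, where $D=\log(2n^3NH)=O(n^2\log r)$.*

**Proof.** As in Proposition 3.2, it suffices to fix $d$ and bound by $nD^n$ the number of supports of vectors $Y_C(d)$ with a zero entry.

Let $U$ be the common kernel of the entry forms vanishing at $d$. By Cramer's rule, $U$ has a basis of integer vectors with coordinates at most $H$ in absolute value. The product of the other entry forms is a nonzero polynomial on $U$ of degree at most $nN$. So it is nonzero at some combination of the basis vectors with coefficients in $\{0,\dots,nN\}$. Replacing $d$ by this combination changes no support. We may thus assume that $d$ is integral and that all entries of all $Y_C(d)$ have absolute value at most $2n^3NH=2^D$.

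Suppose $y=Y_C(d)$ has $y_j=0$. Going backwards from $j$, the relation $y_i=p_i(y_{i+1}-d_{i+1})$ shows that every $y_i$ is an integer divisible by $p_i$.

Now choose $j$, in one of $n$ ways, and build the support going forwards. The edges chosen so far determine the next entry $y_i$. If $y_i=0$, group $i$ contributes no edge and $y_{i+1}=d_{i+1}$. Otherwise $p_i$ is one of the at most $D$ prime divisors of $y_i$. □

By Proposition 2.3, exact extended schemes for $P(n,r)$ have size at least $N/K$. To treat approximate schemes, we first turn small entries into zeros.

**Proposition 4.3** *For $d\in\mathbb R^n$ and $t\ge0$ there is a vector $d[t]$ with $\|d-d[t]\|\le Ht$ such that, for all $C$ and $i$, $|Y_C(d)_i|\le t$ implies $Y_C(d[t])_i=0$. For fixed $d$, the vector $d[t]$ takes at most $n+1$ values.*

**Proof.** Let $d[t]$ be the orthogonal projection of $d$ onto the common kernel of the entry forms with $|Y_C(d)_i|\le t$. These kernels are nested as $t$ grows, so there are at most $n+1$ of them.

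If there are no such forms, then $d[t]=d$. Otherwise, let the rows of $R$ be a maximal independent set of them. Then $\det RR^T\ge1$, and every singular value of $R$ is at most $nQ^n$. So every singular value is at least $(nQ^n)^{1-n}$. The vector $d-d[t]$ lies in the row space of $R$, and $\|R(d-d[t])\|_2=\|Rd\|_2\le\sqrt n\,Q^nt$. Therefore $\|d-d[t]\|\le\sqrt n\,\|d-d[t]\|_2\le Ht$. □

### 4.3 The Lower Bound

Fix a scheme for $P(n,r)$, without min gates, of size $s$ and error $\varepsilon>0$. Put $\delta=36\varepsilon$.

For each cycle $C$ fix a selection valid at $\beta^C/2$. It turns each gate $g$ into an affine function $\ell_g^C$ with gradient $y_g^C$, and $\ell_g^C\le g$ everywhere. The *weight* $w_g^C$ is the coefficient with which $g$ enters $F$ under this selection. In other words, it is the sum, over all selected paths from $g$ to $F$, of the products of the coefficients on the path. We omit $C$ when it is clear.

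Note that $w_gy_g\le y_F$. If $h$ is the selected argument of a max gate $g$, then $w_h\ge w_g$. If $g=\alpha h+\alpha'h'$, then $w_h\ge\alpha w_g$ and $w_{h'}\ge\alpha'w_g$.

**Proposition 4.4** *There are vectors $d_g$, independent of $C$, such that for all $C$ and $g$,*

$$w_g^C\,\|y_g^C-Y_C(d_g)\|\le\delta\qquad\text{and}\qquad\|y_F^C-Y_C(u)\|\le\delta.$$

**Proof.** Let $y^T\beta+\kappa$ be any affine function below $F$. Evaluating it at $\beta=Az$ with $\|z\|_\infty\le\frac12$, where $x_1^*=z_1$, gives

$$\tfrac12\|A^Ty-u\|+\kappa\le\varepsilon.\tag{4}$$

Let $\kappa^C$ be the constant term of $\ell_F^C$. Evaluation at $\beta^C/2$ gives $\kappa^C-\frac12\sum_{e\notin C}(y_F^C)_e\ge-\varepsilon$. Together with (4), this yields

$$\kappa^C\ge-\varepsilon,\qquad\sum_{e\notin C}(y_F^C)_e\le4\varepsilon,\qquad\|A^Ty_F^C-u\|\le4\varepsilon.\tag{5}$$

Given $g$, choose $C'$ maximizing $w_g^{C'}$, and put $d_g=A^Ty_g^{C'}$. Take any $C$ and let $w=w_g^C$. We claim that both functions

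$$\ell_F^C+w(\ell_g^{C'}-\ell_g^C)\qquad\text{and}\qquad\ell_F^{C'}-w(\ell_g^{C'}-\ell_g^C)$$

lie below $F$. The first results from substituting $\ell_g^{C'}\le g$ for the gate $g$ under the selection of $C$, and all gates are monotone. By symmetry, the second lies below $F$ when $w$ is replaced by $w_g^{C'}$. It also does when $w$ is replaced by $0$, and $0\le w\le w_g^{C'}$.

Add the inequalities (4) for these two functions. Their constant terms sum to $\kappa^C+\kappa^{C'}\ge-2\varepsilon$, so the two norms sum to at most $8\varepsilon$. By (5), each norm is at least $w\|A^Ty_g^C-d_g\|-4\varepsilon$. Hence $w\|A^Ty_g^C-d_g\|\le8\varepsilon$.

Let $\bar y$ be $wy_g^C$ with the coordinates outside $C$ set to zero. Then $\|wy_g^C-\bar y\|\le4\varepsilon$ by (5), so $\|A^T\bar y-wd_g\|\le16\varepsilon$. Since $\bar y=Y_C(A^T\bar y)$, we get $\|\bar y-wY_C(d_g)\|\le32\varepsilon$, and the first assertion follows. The same computation with $y_F^C$ and $u$, using (5), gives the second. □

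For a cycle $C$ write $\Phi(y)=\min_{e\in C}y_e$ and $\varphi_g=w_g\Phi(y_g)$. With respect to $C$, call a gate $g$

- *light* if $w_g\|y_g\|<B\delta$;
- *balanced* if $\Phi(y_g)>\|y_g\|/B$;
- *open* if it is neither light nor balanced.

A sum gate *works for* $C$ if at least one of its arguments is open. We will show that a gate works for few cycles, while in a small scheme most cycles need a working gate at every scale of $\varphi$.

**Proposition 4.5** *Every sum gate works for at most $2nr^{n-1}$ cycles.*

**Proof.** We show that a gate $h$ is open for at most $nr^{n-1}$ cycles. If it is open for $C$, Proposition 4.4 gives $\|y_h-Y_C(d_h)\|\le\|y_h\|/B$. Hence

$$0<\|y_h\|\le2\|Y_C(d_h)\|\le4\|d_h\|.$$

Moreover, some entry of $Y_C(d_h)$ has absolute value at most $2\|y_h\|/B\le t$, where $t=8\|d_h\|/B$.

The vector $d=d_h[t]$ does not depend on $C$, and it is nonzero because $Ht<\|d_h\|$. So $y=Y_C(d)$ is nonzero and has a zero entry. Choose $i$ with $y_i\ne0=y_{i+1}$. The index $i$ and the $n-1$ edges of $C$ outside group $i$ determine $y_i$ by (2). They therefore determine the remaining factor $\lambda_i=-d_{i+1}/y_i$. □

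Call $C$ *exceptional* if it is closed by $(d_h[t],d_{h'}[t'])$ for some $t,t'\ge0$ and some sum gate with arguments $h,h'$. By Propositions 4.2 and 4.3, at most $s(n+1)^2K$ cycles are exceptional.

**Proposition 4.6** *Suppose $s\le B$, the cycle $C$ is not exceptional, and $B^2\delta\le t\le1/B$. Then some gate $g$ that works for $C$ has $t/B^2\le\varphi_g\le Bt$.*

**Proof.** The entries of $Y_C(u)$ are at least $Q^{-n}$, so $\varphi_F\ge Q^{-n}-\delta\ge1/B\ge t$. Let $g$ be the first gate with $\varphi_g\ge t$. Inputs and constants have $\varphi=0$, and a max gate has $\varphi$ at most that of its selected argument. So $g=\alpha h+\alpha'h'$.

Put $a=\alpha w_g\le w_h$ and $a'=\alpha'w_g\le w_{h'}$. Then

$$w_gy_g=ay_h+a'y_{h'},\qquad\Phi(ay_h)<t,\qquad\Phi(a'y_{h'})<t.$$

In particular $a,a'>0$. Since $\|ay_h-aY_C(d_h)\|\le\delta\le t$, some entry of $Y_C(d_h)$ has absolute value at most $2t/a$. Let $d=d_h[2t/a]$. Then $Y_C(d)$ has a zero entry, and

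$$\|ay_h-aY_C(d)\|\le t+4Ht\le5Ht.$$

Define $d'$ from $h'$ in the same way. As $C$ is not exceptional, $Y_C(d)$ and $Y_C(d')$ have a common zero entry. On that edge $w_gy_g$ is at most $10Ht$, so $\varphi_g\le Bt$. If $g$ works for $C$, we are done.

Otherwise each argument of $g$ is light or balanced. Expand $ay_h+a'y_{h'}$ by applying the following steps as long as possible:

- replace a balanced max gate by its selected argument, which is again balanced;
- replace a balanced sum gate that does not work for $C$ by the combination of its two arguments, each of which is light or balanced.

Inputs and constants are never balanced. We thus obtain $w_gy_g=\sum_ja_jy_j$, where every $j$ precedes $g$ and is either light or a balanced gate working for $C$. Also $0\le a_j\le w_j$, because $a_j$ counts some of the paths from $j$ to $F$.

There are at most $s\le B$ terms, and $\|w_gy_g\|\ge t$. So some $j$ has $w_j\|y_j\|\ge t/B\ge B\delta$. This gate is not light. Hence it is balanced, works for $C$, and has $\varphi_j>t/B^2$. Finally, $\varphi_j<t$ by the choice of $g$. □

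We can now prove the main result.

**Theorem 4.7** *There is an absolute constant $c$ such that, for all $n,r\ge2$ and $L\ge cn^2\log r$, the least size $S$ of a scheme (without min gates) with error $2^{-L}$ for $P(n,r)$ satisfies* (1).

**Proof.** For the upper bound, evaluating (3) directly takes $O(nr^n)$ gates. Alternatively, start with the value $0$ at vertex $T+1$ and apply $x_i=\max_e(\lambda_ex_{i+1}+\beta_e)$ for $i=T,\dots,1$, with indices modulo $n$. This is value iteration along the necklace. Each step costs $O(r)$ gates and divides the error, initially at most $2$, by at least $r$. So $T=\lceil(L+1)/\log r\rceil$ suffices.

For the lower bound, let $\varepsilon=2^{-L}$. If $s\ge N/(2(n+1)^2K)$, then $s\ge(r/(9D^2))^n$, because $2n^2(n+1)^2\le9^n$. This gives the second term on the left of (1).

Otherwise $s\le N\le B$, and at least $N/2$ cycles are not exceptional. For each of them apply Proposition 4.6 with $t=B^{-1},B^{-5},B^{-9},\dots$, as long as $t\ge B^2\delta$. The intervals $[t/B^2,Bt]$ are disjoint, so the resulting gates are distinct. Choose $c$ so that $L\ge8\log B$. Since $\delta\le B2^{-L}$, the number of these gates is at least

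$$\frac{L}{4\log B}-1\ \ge\ \frac{L}{8\log B}.$$

Now count the pairs consisting of a cycle and a gate working for it. By Proposition 4.5,

$$s\cdot2nr^{n-1}\ \ge\ \frac{r^n}{2}\cdot\frac{L}{8\log B}.$$

Thus $s\ge rL/(32n\log B)=\Omega\big(rL/(n^3\log r)\big)$. □

For fixed $n$, the theorem gives $S=\Theta(rL/\log r)$ throughout the range $cn^2\log r\le L\le r^{n-1}/\log^{2n-1}r$. For all larger $L$ it determines $S$ within a factor $O(\log^{2n}r)$.

## 5 Applications

### 5.1 One-Player Games with Integer Rewards

The number $x_1^*(\beta)$ is the value of a one-player discounted payoff game with rewards $\beta$. The algorithm of [1] for different factors finds it in $O(mn^2\log m)$ arithmetic operations and comparisons, however large the rewards are. For schemes, the size of the rewards matters.

**Corollary 5.1** *Let $L\ge cn^2\log r$ be an integer. Suppose a scheme for $P(n,r)$ is within $1$ of $x_1^*(\beta)$ for all integer $\beta$ with $\|\beta\|_\infty\le2^{L+2}$. Then its size is at least the left-hand side of* (1).

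**Proof.** Monotonicity gives $F(\lfloor\beta\rfloor)\le F(\beta)\le F(\lceil\beta\rceil)$. By (3), rounding changes $x_1^*$ by at most $2$. So $F$ is within $3$ of $x_1^*$ for all real $\beta$ with $\|\beta\|_\infty\le2^{L+2}$. Dividing all constant gates by $2^{L+2}$ gives a scheme with error $2^{-L}$. □

For $r=n^5$ we have $m=n^6$, and the bound grows linearly in $L$ until it reaches $2^{\Omega(n\log n)}$.

### 5.2 Removing Cycles

One may try to replace an MD2-system by an *acyclic* monotonic system in new variables $\xi_1,\dots,\xi_q$. Each variable has one or more constraints

$$\xi_i\ge\sum_{j<i}a_j\xi_j+\sum_eb_e\beta_e+\kappa,\qquad a_j,b_e\ge0.$$

This includes finite-horizon Markov decision processes with stochastic transitions whose rewards are nonnegative combinations of the $\beta_e$.

**Corollary 5.2** *Let $L\ge cn^2\log r$. Suppose the least feasible $\xi_q$ is within $2^{-L}$ of the value $x_1^*(\beta)$ of $P(n,r)$ for all $\beta\in[-1,1]^E$. Then the number of nonzero coefficients in the acyclic system is at least a constant multiple of the left-hand side of* (1).

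**Proof.** Computing $\xi_1,\dots,\xi_q$ in order is a scheme with $O(1)$ gates per nonzero coefficient. □

## 6 Conclusions

For dynamic programming as modeled here, the difference between equal and different discounting factors is inherent. For a fixed set of factors, their multiplicative rank determines the exponent of the exact cost up to an additive constant. For arbitrary factors, a cost linear in the number of bits is always achievable. On the prime necklace it is also necessary, over the range given by (1).

The gaps of $n^2$ for sparse systems in Theorem 3.3 and of $n^3$ in the first terms of (1) remain open. Our exact lower bounds allow min gates, but Proposition 4.4 relies on their absence. None of our lower bounds allows subtraction. Whether every MD2-system has an exact polynomial-size scheme with subtraction and real constants is a concrete case of the question of Hertrich and Sering [7] on the power of branching.
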